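# THE EXACT WORST-CASE GAP OF DECOMPOSITION BOUNDS FOR THE STANDARD MULTI-QUADRATIC OPTIMIZATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The minimum of a multi-quadratic form over a product of $d$ simplices can be bounded from below by decomposing the problem into standard quadratic programs, or by flattening it into one. We determine the limit of these techniques. Consider the best bound certified, without raising the degree, by a sum of products of copositive quadratic forms in the variable blocks or their Kronecker products. Its error, divided by the range of the objective, has supremum exactly $(3^{d-1}-1)/2$ over all dimensions. If each factor may instead be a copositive multi-quadratic form in $s\le d$ such arguments, the supremum is exactly $(3^{d-s}-1)/2$. The instances used in the proof are very large. For $d=2$ and products without flattening, we obtain relative error $1-O(n^{-1/7})$ in dimension $n$.

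**Key words:** *standard multi-quadratic optimization, approximation bound, copositive form, tensor product of cones*

**Mathematics Subject Classification:** *90C26, 90C59, 15B48, 05C65*

## 1 Introduction

We study lower bounds for the *Standard Multi-Quadratic Optimization Problem* (StMQP)

$$
\begin{array}{ll}
\min & p(x):=\displaystyle\sum_{i_1,j_1=1}^{n_1}\cdots\sum_{i_d,j_d=1}^{n_d}p_{i_1j_1\ldots i_dj_d}\,x^{(1)}_{i_1}x^{(1)}_{j_1}\cdots x^{(d)}_{i_d}x^{(d)}_{j_d}\\
\text{s.t.} & x=(x^{(1)},\ldots,x^{(d)})\in\Delta:=\Delta_{n_1}\times\cdots\times\Delta_{n_d}.
\end{array}\tag{1.1}
$$

Here $\Delta_n$ is the standard simplex, and the coefficient tensor is unchanged by any swap $i_k\leftrightarrow j_k$. Let $p^{\min}$ and $p^{\max}$ be the extreme values of $p$ on $\Delta$. If they differ, the *relative gap* of a lower bound $\ell$ is $(p^{\min}-\ell)/(p^{\max}-p^{\min})$.

The case $d=1$ is the standard quadratic program (StQP), for which many bounds are available [4, 6]. The case $d=2$ arises in portfolio selection [5]. Ling, Zhang and Qi [13] derived bounds for (1.1) by reduction to StQPs. They minorize $p$ by a sum or a product of quadratic forms, eliminate the blocks one after another, or treat $x^{(1)}\otimes x^{(2)}$ as a point of one large simplex. Their examples show that the resulting bounds are incomparable in general. This suggests combining the constructions, optimizing over all decompositions, and using better StQP solvers.

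We determine how much this can achieve in the worst case. In Section 2 we define a bound $\ell_1$ that allows all these operations, with any number of terms and with every StQP solved exactly. We also define $\ell_s$, for which subproblems with $s$ blocks are solved exactly. Our main result, Theorem 5.2, is that

$$
\sup_{n_1,\ldots,n_d,\;p}\ \frac{p^{\min}-\ell_s(p)}{p^{\max}-p^{\min}}=\frac{3^{d-s}-1}{2}\qquad(1\le s\le d).\tag{1.2}
$$

The upper estimate is elementary: it is achieved by fixing the indices of $d-s$ blocks and minimizing each slice. The work lies in constructing instances on which no decomposition does appreciably better than the smallest entry of the tensor.

The closest work in optimization is that of Ling, He and Qi [12], who gave a polynomial time approximation scheme. For $d=2$ they multiply by $(\sum x_i)^a(\sum y_k)^b$ and obtain linear programming bounds with relative gap at most $(a+b+4)/((a+1)(b+1))$. For $a=b=2$ this is $8/9$. By (1.2), no decomposition into StQPs of the above kind has such a guarantee.

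There is also related work in convex geometry. Sums of products of copositive forms, one for each block, make up the minimal tensor product of copositive cones. Aubrun, Lami, Palazuelos and Plávala [2] proved that the minimal and maximal tensor products of two non-simplicial proper cones always differ. Thus such products do not give an exact bound for $d=2$. The quantitative estimates in [1] concern cones with centrally symmetric bases. To our knowledge, the size of the gap for copositive cones had not been determined, even for $d=2$ without flattening.

We use the following notation. The set of blocks is $D=\{1,\ldots,d\}$, and the coordinates of the vectors $x^{(k)}$ are indexed by pairwise disjoint sets $V_k$. A *subscript* is a tuple $f=(i_k,j_k)_{k\in D}$ with $i_k,j_k\in V_k$. We put $x_f=\prod_kx_{i_k}x_{j_k}$, so that $p=\sum_fp_fx_f$. A constant $\lambda$ is identified with the form whose entries all equal $\lambda$. For $B\subseteq D$, let $x^B=\bigotimes_{k\in B}x^{(k)}$, with $x^\emptyset=1$. We write $Q[z]=z^\top Qz$, and $e_i$ and $\mathbf 1$ denote the unit vectors and the all-ones vector.

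Section 2 defines the bounds and proves the upper estimate. Section 3 gives a bi-quadratic example of moderate size. Section 4 develops the combinatorial tools for the general case, and Section 5 proves (1.2).

## 2 Decomposition Bounds

**Definition 2.1.** An *$s$-pattern* is an array $\pi=(B_{rl})$, with $1\le r\le d$ and $1\le l\le s$, of pairwise disjoint, possibly empty sets whose union is $D$. A *factor* of row $r$ is a form

$$F_r=\Theta\left(x^{B_{r1}},\ldots,x^{B_{rs}}\right),$$

where $\Theta$ is homogeneous quadratic in each of its $s$ vector arguments and is nonnegative on all nonnegative arguments. Let $\mathcal C(\pi)$ consist of the finite sums of products $F_1\cdots F_d$. We put

$$\mathcal C_s=\sum_\pi\mathcal C(\pi),\qquad \ell_s(p)=\sup\{\lambda\mid p-\lambda\in\mathcal C_s\}.$$

Clearly $\ell_s(p)\le p^{\min}$. The single $1$-pattern $B_{r1}=\{r\}$ gives the cone $\mathcal C^\otimes$ generated by the products $Q_1[x^{(1)}]\cdots Q_d[x^{(d)}]$ with copositive $Q_k$. Its bound is denoted by $\ell^\otimes$, so $\ell^\otimes\le\ell_1$.

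**Proposition 2.2.** *The bounds of Theorems 2.2–2.4, 3.1 and 3.2 in [13], and the bounds $v^{X\mathcal D}_{\rm sdp}$ and $v^{Y\mathcal D}_{\rm sdp}$ in Section 5 there, are at most $\ell^\otimes$. The bounds (3.5), (3.7) and (5.8) in [13] are at most $\ell_1$.*

*Proof.* Write $p\trianglerighteq g$ if $p-g\in\mathcal C^\otimes$. This holds whenever $p\ge g$ entrywise. It also holds if $p$ is a product of copositive forms and $g$ results from replacing one factor by a lower bound on its minimum. Let $p^0$ be the smallest entry of $p$. With the matrices defined in [13], the relevant minorants are as follows.

- For Theorem 2.2, $p\trianglerighteq p^0+\sum c_{i_1\ldots i_d}\prod_kx_{i_k}^2$ with $c\ge0$. Apply $\sum_ic_ix_i^2\trianglerighteq(\sum_ic_i^{-1})^{-1}$ to each block in turn.
- For Theorem 2.3, $p\trianglerighteq\prod_kC^{(k)}[x^{(k)}]$.
- For Theorem 2.4 and the two semidefinite bounds, up to exchanging the blocks, $p\trianglerighteq P[x]$, where $P_{ij}\le\min_y\sum_{k,l}p_{ijkl}y_ky_l$.
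- For Theorem 3.1, $p\trianglerighteq p^0+(B[x]-p^0)\sum_ky_k^2$.
- For Theorem 3.2, $p\trianglerighteq G[x]+H[y]$.

In each case the bound follows by replacing the remaining quadratic forms, one at a time, by lower bounds. The optimal value $v$ of (3.5) satisfies $p-v=Q[x\otimes y]$ with $Q$ copositive, and (3.7) and (5.8) are lower bounds on $v$. □

The identity $Q_{ij}=2Q[(e_i+e_j)/2]-\frac12Q[e_i]-\frac12Q[e_j]$, applied in every block, gives the following standard fact.

**Lemma 2.3.** *On multi-quadratic forms in $t$ blocks, each functional $p\mapsto p_f$ is integration against a signed measure on the feasible set, with total mass $1$ and total variation at most $3^t$.*

For a subscript $f$ of the last $d-s$ blocks, let $p_f(x^{(1)},\ldots,x^{(s)})$ be the corresponding slice of $p$. The *slice bound* $p^{\rm sl}_s$ is the smallest minimum of a slice.

**Proposition 2.4.** *For $1\le s\le d$,*

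$$p^{\min}-\frac{3^{d-s}-1}{2}\,(p^{\max}-p^{\min})\le p_s^{\rm sl}\le\ell_s(p).$$

*Moreover, $p_1^{\rm sl}\le\ell^\otimes(p)$.*

*Proof.* By Lemma 2.3, each value of a slice is an affine combination of values of $p$ whose negative weights total at most $(3^{d-s}-1)/2$ in absolute value. This proves the first inequality. The others follow from $p-p_s^{\rm sl}=\sum_f(p_f-p_s^{\rm sl})x_f$, since each $x_ix_j$ is copositive. □

## 3 A Bi-Quadratic Example

We need a known truncation property of copositive matrices (cf. [8, 10]), and include its proof.

**Lemma 3.1.** *Let $P$ be copositive, and let $u\ge0$ satisfy $P_{aa}\le u_a^2$ for all $a$. If $P'$ results from replacing some off-diagonal entries $P_{ab}=P_{ba}$ by $u_au_b$, then $P'$ is copositive.*

*Proof.* Otherwise, choose $z\ge0$ of minimal support with $P'[z]<0$. If $u_a=0$, then row $a$ of $P$, and hence of $P'$, is nonnegative, so $z_a=0$. Since $P[z]\ge0$, the support contains a replaced pair $a,b$. The vector $w=u_be_a-u_ae_b$ has $P'[w]\le0$. Thus $P'[\cdot]$ is concave on the bounded segment $\{z+tw\ge0\}$, and one endpoint contradicts minimality. □

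**Theorem 3.2.** *For every sufficiently large $n$, there is a nonzero bi-quadratic form $p$ with entries in $\{0,-1\}$ such that*

$$-\tfrac12\le p\le0\ \text{ on }\Delta_n\times\Delta_n,\qquad \ell^\otimes(p)\le-1+O(n^{-1/7}).$$

*In particular, the relative gap of $\ell^\otimes(p)$ is $1-O(n^{-1/7})$.*

*Proof.* Choose a prime $q\in[n^{5/7},2n^{5/7}]$, and put $\eta=n^{-1/7}$ and $m=n^4/q$. Let $Z$ be a uniformly random $n\times n$ matrix over $\mathbb F_q$. Call a submatrix *flat* if any two of its columns differ by a constant vector. Let $\Omega_0$ consist of the subscripts $(i,j,k,l)$, with $i\ne j$ and $k\ne l$, for which rows $i,j$ and columns $k,l$ form a flat submatrix. Obtain $\Omega$ by deleting those that lie in a flat $3\times3$ submatrix. The expected number deleted is at most $n^6/q^4$.

Let $M$ be the matrix, indexed by ordered pairs of distinct indices, with entries $1_{\Omega_0}(i,j,k,l)-1/q$. Two distinct unordered row pairs and two distinct unordered column pairs give four linearly independent functionals $(e_i-e_j)^\top Z(e_k-e_l)$. The corresponding entries of $M$ are therefore independent with mean zero. Counting the remaining terms gives $\mathrm E\operatorname{tr}\big((MM^\top)^2\big)=O(n^6/q^2)$. By Markov's inequality we can fix $Z$ so that, in the spectral norm,

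$$n^2\|M\|=O(\eta m),\qquad|\Omega_0\setminus\Omega|=O(\eta m).$$

Then $|\Omega_0|$ and $|\Omega|$ both equal $m(1+O(\eta))$. Let $p$ have entries $-1$ on $\Omega$ and $0$ elsewhere.

*The range of $p$.* Fix $y\in\Delta_n$, put $\gamma=\sum_ky_k^2$, and write $-p(x,y)=W[x]$. Then $W_{ii}=0$ and $0\le W_{ij}\le1-\gamma$. For distinct $i,j,h$, consider the pairs $\{k,l\}$ that occur in $\Omega$ with at least two of $\{i,j\},\{i,h\},\{j,h\}$. They are disjoint, since two intersecting ones would lie in a flat $3\times3$ submatrix. Their total weight $\sum2y_ky_l$ is thus at most $\gamma$, and

$$W_{ij}+W_{ih}+W_{jh}\le(1-\gamma)+2\gamma=1+\gamma.$$

Suppose that $v=\max_{\Delta_n}W[x]>1/2$. The support of a maximizer $x$ contains $i,j$ with $W_{ij}>1/2$. Hence $\gamma<W_{ij}$, and $W_{ih}+W_{jh}\le1$ for every $h$. The first-order conditions give $2v=(Wx)_i+(Wx)_j\le1$, a contradiction.

*The bound.* Put $S(P,Q)=\sum_{\Omega_0}P_{ij}Q_{kl}$, and let $P,Q$ be copositive. Write $P=P'+P''$, where $P'_{ij}=\min\{P_{ij},\sqrt{P_{ii}P_{jj}}\}$. Then $P''\ge0$, $P'$ is copositive by Lemma 3.1, and $\|P'\|_F\le\operatorname{tr}P$. Split $Q$ in the same way.

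For fixed $(i,j)$, the pairs $(k,l)$ occurring in $\Omega_0$ form an equivalence relation with its diagonal removed. The same holds with the blocks exchanged. Therefore

$$S(P'',Q)\ge-P[\mathbf 1]\operatorname{tr}Q,\qquad S(P',Q'')\ge-Q[\mathbf 1]\operatorname{tr}P.$$

The definition of $M$ gives

$$S(P',Q')\ge q^{-1}(P'[\mathbf 1]-\operatorname{tr}P)(Q'[\mathbf 1]-\operatorname{tr}Q)-\|M\|\operatorname{tr}P\operatorname{tr}Q.$$

Adding these inequalities, we get

$$-S(P,Q)\le2P[\mathbf 1]\operatorname{tr}Q+2Q[\mathbf 1]\operatorname{tr}P+\|M\|\operatorname{tr}P\operatorname{tr}Q.$$

The right side is a fixed nonnegative combination of feasible values of $P[x]Q[y]$, with total weight $4n^3+n^2\|M\|=O(\eta m)$. Hence $\sum_{f\in\Omega_0}g_f\ge-O(\eta m)\,g^{\max}$ for every $g\in\mathcal C^\otimes$. For $g=p-\lambda$ with $\lambda\ge-1$, this yields $|\Omega|+\lambda|\Omega_0|\le O(\eta m)$, so $\lambda\le-1+O(\eta)$. □

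## 4 Tame Complexes

In the general case we need a form that has many entries equal to $-3^d$, while its values stay close to $[-3^s,3^s]$. This section constructs the supports of such forms. Throughout it, $D$ may be any subset of $\{1,\ldots,d\}$.

A *complex* on $D$ consists of finite vertex sets $V_k$, $k\in D$, and a family of subsets of $V=\bigcup V_k$, called *cells*. The family is closed under taking subsets, and each cell has at most two vertices in each $V_k$. A subscript is a *face* if its vertices form a cell. A face is a *chamber* if $i_k\ne j_k$ for all $k$. We write $f\subseteq U$ if all vertices of $f$ lie in $U$, and put

$$\tau(f)=(-3)^{|\{k\,\mid\, i_k\ne j_k\}|}.$$

**Definition 4.1.** A set $\mathcal F$ of subscripts is *$M$-balanced* at $x\in\Re_+^V$ if

$$\Big|\sum_{f\in\mathcal F}\tau(f)x_f\Big|\le M\sum_{f\in\mathcal F}x_f.$$

A complex is *$(M,N)$-tame* if, for every cell $U$, including $U=\emptyset$, the set of faces $f\not\subseteq U$ is $M$-balanced at every $x\ge0$ with at most $N$ nonzero coordinates.

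Balance is preserved by disjoint unions, and the constants multiply under Cartesian products. Since $|a^2+b^2-6ab|\le(a+b)^2$ for $a,b\ge0$, the set of all subscripts inside one cell is $1$-balanced at every $x\geq 0$.

A disjoint union of $(M,N)$-tame complexes on the same nonempty $D$ is $(M,N)$-tame. The *join* of complexes on disjoint sets of blocks has as cells the unions of one cell from each. Its faces $(f',f'')\not\subseteq U$ form the disjoint union

$$\big(\{f'\not\subseteq U\}\times\{\text{all }f''\}\big)\ \cup\ \big(\{f'\subseteq U\}\times\{f''\not\subseteq U\}\big).\tag{4.1}$$

Thus the join of an $(M',N)$-tame and an $(M'',N)$-tame complex is $(M'M'',N)$-tame, for $M',M''\ge1$.

### 4.1 Complexes from walks

Let $q$ be an odd prime, let $\Pi$ be the projective line over $\mathbb F_q$, and put $n=q+1$. Identify each two-element subset of $\Pi$ with the binary quadratic form, up to scaling, that vanishes on it. Define a graph $H$ on these subsets by joining two forms that are orthogonal under the polarization of the discriminant.

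The group $\mathrm{PGL}_2(\mathbb F_q)$ acts transitively on $H$, and the neighbors of $\{0,\infty\}$ are the pairs $\{a,-a\}$ with $a\in\mathbb F_q^*$. Hence *every neighborhood in $H$ consists of $(q-1)/2$ disjoint pairs*.

The adjacency matrix of $H$ is a principal submatrix of the matrix $A$ of the polarity graph [7], with loops retained. Since $A^2=qI+\mathbf 1\mathbf 1^\top$, interlacing shows that all eigenvalues of $H$ except the largest lie in $[-\sqrt q,\sqrt q]$.

**Lemma 4.2.** *Let $(h_1,\ldots,h_t)$ be a random walk on $H$ with uniform starting point. Let $P_1,\ldots,P_t$ be symmetric matrices indexed by $\Pi$, with $|P_r(a,b)|\le u_r(a)u_r(b)$ for all $a,b$, where $u_r\ge0$. Then*

$$\Big|\mathrm E\prod_rP_r(h_r)-\prod_rP_r[\mathbf 1/n]\Big|\le C_t\,q^{-1/2}\prod_r\Big(\frac1n\sum_au_r(a)^2\Big),$$

*where $C_t$ depends only on $t$.*

*Proof.* We may assume $\sum_au_r(a)^2=n$. Regard $P_r$ as a function on the vertices of $H$, with the uniform measure. Then $\mathrm EP_r^2\le n/(n-1)\le2$ and $|\mathrm EP_r-P_r[\mathbf 1/n]|\le3/n$. Let $\mathsf A$ be the operator that averages over neighbors. Since the neighbors are disjoint pairs, $\mathsf A|P_r|\le n/(q-1)\le2$.

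Put $g_t=1$ and $g_{r-1}=\mathsf A(P_rg_r)$. Then $|g_r|\le2^{t-r}$, and the expectation in the lemma is $\mathrm Eg_0$. The eigenvalue bound gives $\|g_r-\mathrm Eg_r\|_2=O_t(q^{-1/2})$. By the Cauchy–Schwarz inequality,

$$\mathrm Eg_{r-1}=\mathrm E(P_rg_r)=\mathrm EP_r\cdot\mathrm Eg_r+O_t(q^{-1/2}).$$

Iterating proves the lemma. □

Given disjoint nonempty sets $B_1,\ldots,B_t\subseteq D$ with union $B$, define the *walk complex* as follows. The set $V_k$ is a copy of $\Pi$ for $k\in B$, and a copy of $\{0,1\}$ otherwise. Each walk $(h_1,\ldots,h_t)$ in $H$ gives a maximal cell. It consists of $h_r$ in every block of $B_r$, and of $\{0,1\}$ in every block outside $B$.

**Lemma 4.3.** *A walk complex is $(3,N)$-tame for every $N$.*

*Proof.* Call a subscript *diagonal* if $i_k=j_k$ in all its blocks. Any set of diagonal subscripts is $1$-balanced.

Let $S$ have exactly two vertices in each block of some set of blocks, and let $U$ be any set of vertices. We claim that the non-diagonal subscripts on these blocks with $f\subseteq S$ and $f\not\subseteq U$ form a $3$-balanced set.

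Order the blocks so that those with $S\cap V_k\not\subseteq U$ come first. Classify the non-diagonal $f\subseteq S$ by their entries up to and including the first block $k$ with $i_k\ne j_k$. In each class the later blocks range freely inside $S$, so the class is $3$-balanced. If $S\cap V_k\not\subseteq U$, no member of the class lies in $U$. Otherwise all later blocks of $S$ lie in $U$, so either every member lies in $U$ or none does. This proves the claim.

Now write a face of the walk complex as $(f',f'')$, according to $B$ and $D\setminus B$. A non-diagonal $f'$ specifies one pair $h_r$ and at least one point of every other pair of the walk. Since neighborhoods consist of disjoint pairs, it determines the whole walk.

Let $U$ be a cell. Applying the claim to each walk shows that $\{f'\not\subseteq U\}$ is $3$-balanced. The claim also shows that $\{f''\not\subseteq U\}$ is $3$-balanced. In each product in (4.1), the other factor consists of all subscripts inside one cell, and is $1$-balanced. □

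### 4.2 Giving all chambers the same distribution

Different certificates will require different complexes. To combine them, we glue many copies along chambers, in a way that looks like a tree on every small set of vertices. We use Otto's acyclic groups for this.

Let a group $G$ be generated by a set $\Sigma$ of involutions, and let $G_\alpha$ be the subgroup generated by $\alpha\subseteq\Sigma$. A *coset cycle* of length $m\ge2$ is a sequence $(g_i,\alpha_i)_{i\in\mathbb Z_m}$ such that, for all $i$,

$$g_{i+1}\in g_iG_{\alpha_i},\qquad g_iG_{\alpha_{i-1}\cap\alpha_i}\cap g_{i+1}G_{\alpha_i\cap\alpha_{i+1}}=\emptyset.$$

**Theorem 4.4** (Otto [15]; see [16, Section 5]). *For every finite set $\Sigma$ and every $m\ge2$, there is a finite group $G$, with $\Sigma$ as a set of involutive generators, that has no coset cycle of length at most $m$. It can be chosen to admit a homomorphism to $\mathbb F_2^\Sigma$ that sends each generator to its unit vector.*

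The absence of coset cycles of length two gives

$$G_\alpha\cap G_\beta=G_{\alpha\cap\beta}.\tag{4.2}$$

In the next proof, the parity labels of Step 1 follow a device of [9], and the passage from coset cycles to acyclic hypergraphs follows [15].

**Lemma 4.5.** *Let $N\ge1$, and let $W$ be an $(M,N)$-tame complex on $D\ne\emptyset$ with at least one chamber. There exist an $(M,N)$-tame complex $X$ on $D$, a probability distribution $\mu$ on its chambers, and a random block-preserving injection $\psi$ from the vertices of $W$ to those of $X$, such that $\psi(c)$ has distribution $\mu$ for every chamber $c$ of $W$.*

*Proof.* *Step 1: a symmetric family of copies.* Let $V$ be the vertex set of $W$. Let $V^0$ consist of the pairs $(v,\chi)$, where $v\in V$ and $\chi:\{A\subseteq V\mid v\in A\}\to\mathbb F_2$. Such a pair belongs to the block of $v$. Call a set $\{(v,\chi_v)\mid v\in A\}$ *odd* if $\sum_{v\in A}\chi_v(A)=1$.

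Let $\Phi$ be the set of maps $\phi:V\to V^0$ of the form $\phi(v)=(\sigma v,\chi_v)$, with $\sigma$ a block-preserving permutation, such that for every nonempty $A\subseteq V$,

$$\phi(A)\text{ is odd}\iff A\text{ is a cell}.$$

Call the images of cells under members of $\Phi$ *base cells*. They are closed under taking subsets, and $\phi(A)$ is a base cell only if $A$ is a cell.

For fixed $\sigma$, each $A$ imposes one parity condition on the bits $(\chi_v(\sigma A))_{v\in A}$, and different sets $A$ involve disjoint sets of bits. Let $\phi$ be uniform in $\Phi$, and let $c$ be a chamber. Then $\sigma(c)$ is uniform among the subscripts with $i_k\neq j_k$ for all $k$. Given $\sigma$, the labels on $\phi(c)$ are uniform subject only to all nonempty subsets of its vertices being odd. Thus the distribution of $\phi(c)$ does not depend on $c$.

Fix a chamber $c_0$. For each chamber $c$, we can now choose a permutation $\theta_c$ of $\Phi$ with

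$$(\theta_c\phi)(c_0)=\phi(c)\qquad(\phi\in\Phi).$$

*Step 2: the complex $X$.* Let $\Sigma$ be the set of all pairs $(\phi,c)$, and take $G$ from Theorem 4.4 with $m=N+2d$. Identify $\mathbb F_2^\Phi$ with the subsets of $\Phi$. There is a homomorphism $\partial:G\to\mathbb F_2^\Phi$ with $\partial(\phi,c)=\{\phi\}+\{\theta_c\phi\}$. Fix $\phi_0\in\Phi$ and put $O(g)=\{\phi_0\}+\partial g$. This set has odd size, so it is nonempty.

For $w\in V^0$, let $\alpha(w)$ be the set of generators $(\phi,c)$ for which $w$ is a vertex of $\phi(c)$. Define the *bag* of $g\in G$ by

$$\beta(g)=\{(w,gG_{\alpha(w)})\mid w\in\phi(V)\text{ for all }\phi\in O(g)\}.$$

The vertices of $X$ are the members of bags, with $(w,C)$ in the block of $w$. The cells of $X$ are the subsets of bags whose first coordinates form a base cell. We record three properties.

(i) *A vertex $(w,C)$ of $X$ lies in $\beta(g)$ if and only if $g\in C$.* Indeed, multiplying $g$ by a generator in $\alpha(w)$ changes $O(g)$ only by maps whose images contain $w$.

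(ii) *Each bag can be identified with a subset of $V$, preserving cells in both directions.* Take first coordinates and apply $\phi^{-1}$, for any $\phi\in O(g)$.

(iii) *If $g\ne h$, then $\beta(g)\cap\beta(h)$ is a cell.* If the intersection is nonempty, let $w$ range over its first coordinates. By (4.2), $1\ne g^{-1}h\in G_{\bigcap_w\alpha(w)}$. Hence $\bigcap_w\alpha(w)\ne\emptyset$, and all these $w$ are vertices of one $\phi(c)$.

*Step 3: tameness.* Let $U$ be a cell of $X$, and let $x\ge0$ have at most $N$ nonzero coordinates. Put $S=U\cup\operatorname{supp}x$, so $|S|\le N+2d$. We may assume $S\neq\emptyset$. Consider the hypergraph on $S$ whose edges are the maximal sets $\beta(g)\cap S$. By (i), a set of vertices lies in an edge exactly when their cosets have a common element.

There is no cyclic sequence of $t$ cosets $C_i$ of subgroups $G_{\alpha_i}$, with $3\le t\le N+2d$, such that

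$$C_{i-1}\cap C_i\ne\emptyset,\qquad C_{i-1}\cap C_i\cap C_{i+1}=\emptyset\qquad\text{for all }i.$$

Otherwise, elements $g_i\in C_{i-1}\cap C_i$ would form a coset cycle. Hence the graph that joins two vertices lying in a common edge is chordal.

Moreover, every clique of this graph lies in an edge. If not, take a minimal counterexample, with cosets $C_1,\ldots,C_t$, where $t\geq3$. By minimality and (4.2), the three cosets $C_1$, $C_2$ and $C_3\cap\cdots\cap C_t$ form a forbidden sequence.

A hypergraph with these two properties has a *join tree* [3]: its edges $S_1,S_2,\ldots$ are the nodes of a tree, and those containing any given vertex form a subtree. Choose the root $S_1$ to contain $U$. Put $U_1=U$, and for $i>1$ let $U_i$ be the intersection of $S_i$ with its parent. Each $U_i$ is a cell, by (iii).

The nodes containing a given face $f\subseteq S$ form a nonempty subtree, which has a unique node nearest the root. Therefore the faces with $f\subseteq S$ and $f\not\subseteq U$ are partitioned by the sets

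$$\{f\text{ a face}\mid f\subseteq S_i,\ f\not\subseteq U_i\}.$$

Each of these sets is $M$-balanced at $x$, by (ii) and the tameness of $W$ applied to the restriction of $x$ to $S_i$. Faces not contained in $S$ have $x_f=0$. Thus $X$ is $(M,N)$-tame.

*Step 4: the random injection.* Choose $g$ uniformly from $G^1=\{g\in G: |O(g)|=1\}$, a set that contains the identity. If $O(g)=\{\phi\}$, put

$$\psi_g(v)=\left(\phi(v),\,gG_{\alpha(\phi(v))}\right).$$

This injection maps chambers to chambers. For a fixed chamber $c$, let $g'=g\cdot(\phi,c)$. Then $O(g')=\{\theta_c\phi\}$, so $g'$ determines $\phi$ and hence $g$. Thus $g\mapsto g'$ permutes $G^1$. Since $\psi_g(c)=\psi_{g'}(c_0)$, the distribution of $\psi_g(c)$ does not depend on $c$. □

## 5 The Exact Relative Gap

For a distribution $\mu$ on chambers, write $\mu(p)=\mathrm E_{c\sim\mu}\,p_c$. We construct $\mu$ that is almost nonnegative on $\mathcal C(\pi)$, treating one column of $\pi$ at a time. Each column costs a factor $3$ in tameness, however many blocks it contains.

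For the induction, we allow patterns with $d$ rows on any $D\subseteq\{1,\ldots,d\}$. We also allow $s=0$, in which case $D=\emptyset$ and the factors are the nonnegative constants.

**Proposition 5.1.** *Let $\pi$ be an $s$-pattern on $D$, let $N\ge1$, and let $\varepsilon>0$. There exist a $(3^s,N)$-tame complex on $D$, a probability distribution $\mu$ on its chambers, and a signed measure $\rho$ of total variation at most $\varepsilon$ on the associated product of simplices, such that*

$$\mu(p)+\int p\,d\rho\ge0\qquad\text{for all }p\in\mathcal C(\pi).$$

*Proof.* For $s=0$, take the empty subscript as the only chamber and $\rho=0$.

Let $s\ge1$. Let $\pi'$ be $\pi$ without its last column, with block set $D'$. Write $B_r=B_{rs}$, $D''=\bigcup_rB_r$ and $J=\{r\mid B_r\ne\emptyset\}$. Apply the induction hypothesis to $\pi'$ with $\varepsilon'=\varepsilon/(4\cdot3^d)$, obtaining $X'$, $\mu'$ and $\rho'$. If $J=\emptyset$, we are done.

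*Step 1: a strictly positive multilinear form.* Let $\mathcal H_r$ be the space of multi-quadratic forms in the blocks of row $r$ of $\pi'$, with the vertex sets of $X'$. Give it the norm $\|F\|=\int|F|\,d\mathrm{vol}$, where $\mathrm{vol}$ is the uniform probability measure on the relevant product of simplices.

Let $K_r\subseteq\mathcal H_r$ be the closure of the convex cone of factors of this row. It contains all forms with nonnegative entries, so the constant $1$ is an interior point. Choose $\kappa>0$ with

$$\kappa\|F\|-F\in K_r\qquad\text{for all }r\text{ and }F\in\mathcal H_r.$$

Define

$$\Lambda(g)=\mu'(g)+\int g\,d(\rho'+\varepsilon'\mathrm{vol}),\qquad L(F_1,\ldots,F_d)=\Lambda(F_1\cdots F_d).$$

The rows involve disjoint blocks, so $L(F_1,\ldots,F_d)\ge\varepsilon'\prod_r\|F_r\|$ on $\prod_rK_r$. By homogeneity and uniform continuity on bounded sets, there is $\delta\in(0,1]$ such that

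$$L\ge0\ \text{ on }\prod_r\widetilde K_r,\qquad\text{where }\ \widetilde K_r=\{F\mid\operatorname{dist}(F,K_r)\le\delta\|F\|\}.\tag{5.1}$$

Put $R=\kappa+(1+\kappa)/\delta$. All these objects are fixed before the prime $q$ below is chosen.

*Step 2: the complex.* For each nonempty $T\subseteq J$, let $W_T$ be the walk complex on $D''$ for the sets $(B_r)_{r\in T}$ and an odd prime $q$. Apply Lemma 4.5 to the disjoint union of the $W_T$. By Lemma 4.3, this gives a $(3,N)$-tame complex $X''$, with a distribution $\mu''$ and a random injection $\psi$.

The distribution $\mu''$ is invariant under every swap $i_k\leftrightarrow j_k$, because swapping a chamber gives another chamber. Let $X$ be the join of $X'$ and $X''$, and put $\mu=\mu'\times\mu''$. Then $X$ is $(3^s,N)$-tame.

*Step 3: splitting the factors.* Let $p=F_1\cdots F_d$ be a product of factors for $\pi$. Expanding in the last argument gives $F_r=Q_r[x^{B_r}]$. Here $Q_r$ is a symmetric matrix with entries in $\mathcal H_r$, and $Q_r[z]\in K_r$ for every $z\ge0$. Put $u_r(I)=\|Q_r(I,I)\|^{1/2}$. We claim that $Q_r=Q'_r+Q''_r$, with both parts symmetric, where

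(a) $Q'_r[z]\in K_r$ for all $z\ge0$, and $\|Q'_r(I,I')\|\le Ru_r(I)u_r(I')$;

(b) $Q''_r(I,I')\in\widetilde K_r$, and $\|Q''_r(I,I')\|\le2\|Q_r(I,I')\|$.

If $r\notin J$, the matrix is $1\times1$ and we take $Q'_r=0$. For $r\in J$, we drop the index $r$. Call an entry *large* if $\|Q(I,I')\|>Ru(I)u(I')$. No diagonal entry is large. Obtain $Q'$ by replacing each large entry by the constant $\kappa u(I)u(I')$. Both norm estimates are immediate.

For $\xi$ in the dual cone of $K$, the scalar matrix $\xi(Q)$ is copositive, with diagonal entries at most $\kappa\xi(1)u(I)^2$. By Lemma 3.1, $\xi(Q')$ is copositive. Since $K$ is a closed convex cone, (a) follows.

For every $t>0$ we have

$$Q(I,I')+\tfrac12\big(tQ(I,I)+t^{-1}Q(I',I')\big)\in K.$$

Optimizing over $t$ gives $\operatorname{dist}(Q(I,I'),K)\le u(I)u(I')$. At a large entry, $Q''(I,I')$ therefore has distance at most $(1+\kappa)u(I)u(I')$ from $K$, and norm at least $(R-\kappa)u(I)u(I')$. So it lies in $\widetilde K$. The other entries of $Q''$ are zero, which proves (b).

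*Step 4: expansion.* For a chamber $c=(i_k,j_k)_{k\in D''}$, let $p_c$ be the corresponding slice of $p$, and put

$$Q_r(c)=Q_r\big((i_k)_{k\in B_r},(j_k)_{k\in B_r}\big).$$

The slice $p_c$ is the average of $\prod_rQ_r(c')$ over all swapped versions $c'$ of $c$. Since $\mu''$ is invariant under swaps,

$$\mathrm E_{c\sim\mu''}\Lambda(p_c)=\sum_{T\subseteq J}\mathrm E_{c\sim\mu''}L_T(c),\tag{5.2}$$

where $L_T(c)$ is $L$ evaluated at $Q'_r(c)$ for $r\in T$ and at $Q''_r(c)$ for $r\notin T$. By (b) and (5.1), $L_\emptyset\ge0$.

Let $T\ne\emptyset$. Independently of $\psi$, take a random walk $(h_r)_{r\in T}$ on $H$ with uniform starting point, and order each $h_r$ as $(a_r,b_r)$. Let $c_T$ be the chamber of $W_T$ that has $(a_r,b_r)$ in all blocks of $B_r$, for $r\in T$, and $(0,1)$ in the other blocks. Then $\psi(c_T)$ has distribution $\mu''$.

Condition on $\psi$. For $r\notin T$, the entry $Q''_r(\psi(c_T))$ does not depend on the walk. For $r\in T$, the entry $Q'_r(\psi(c_T))$ equals $Q'_r(I_r(a_r),I_r(b_r))$, where $I_r(a)$ is the tuple of images of $a$ in the blocks of $B_r$.

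Expand the arguments with $r\in T$ in fixed bases of the spaces $\mathcal H_r$, and apply Lemma 4.2 to the coordinates, using the norm estimate in (a). The main term is $L$ evaluated at

$$Q'_r\Big[\frac1n\sum_{a\in\Pi}e_{I_r(a)}\Big]\in K_r\quad(r\in T),\qquad Q''_r(\psi(c_T))\in\widetilde K_r\quad(r\notin T).$$

It is nonnegative by (5.1). Hence

$$\mathrm E\big[L_T(\psi(c_T))\mid\psi\big]\ge-\frac{C}{\sqrt q}\prod_{r\in T}\Big(\frac1n\sum_au_r(I_r(a))^2\Big)\prod_{r\notin T}\|Q_r(\psi(c_T))\|,\tag{5.3}$$

where $C$ depends only on the objects fixed in Step 1.

*Step 5: the error term.* We bound the $r$-th factor on the right of (5.3) by $2\cdot4^d\int F_r\,d\nu_r$. Here $\nu_r$ is a probability measure on the simplices of row $r$, which may depend on $T$ and $\psi$ but not on $F_r$.

For $r\in T$, the factor equals such an integral: use $\mathrm{vol}$ on the blocks in $D'$, and the uniform measure on the vertices $I_r(a)$.

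For $r\notin T$, let $m=2^{|B_r|}$. Restrict $Q_r$ to the $m$ tuples formed from the vertices of $\psi(c_T)$ in the blocks of $B_r$. Evaluating its entries at any feasible point gives a copositive $m\times m$ matrix $P$. The numbers $P_{ab}+\frac12(P_{aa}+P_{bb})$ are nonnegative and sum to $P[\mathbf 1]+m\operatorname{tr}P$. It follows that

$$|P_{ab}|\le m^2\Big(P[\mathbf 1/m]+\frac1m\operatorname{tr}P\Big).$$

Now $P[\mathbf 1/m]$ is a value of $F_r$ at a product of midpoints, and each $P_{aa}$ is a value at a product of vertices. Integrating over the blocks in $D'$ gives the required bound.

Since the rows involve disjoint blocks, $\prod_r\int F_r\,d\nu_r=\int p\,d(\nu_1\times\cdots\times\nu_d)$. Averaging over $\psi$ and summing over $T$ in (5.2), we obtain

$$\mathrm E_{c\sim\mu''}\Lambda(p_c)+C'q^{-1/2}\int p\,d\nu\ge0.$$

Here $\nu$ is a probability measure independent of $p$, and $C'$ is independent of $p$ and $q$. By linearity, this holds on all of $\mathcal C(\pi)$.

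By Lemma 2.3, the first term equals $\mu(p)+\int p\,d\rho_1$, for a signed measure $\rho_1$ of total variation at most $2\varepsilon'3^d=\varepsilon/2$. Choose $q$ with $C'q^{-1/2}\le\varepsilon/2$, and put $\rho=\rho_1+C'q^{-1/2}\nu$. □

We can now prove the main theorem.

**Theorem 5.2.** *Let $1\le s\le d$ and $\eta>0$. In suitable dimensions, there is an instance of (1.1) with integer entries and smallest entry $-3^d$ such that*

$$|p|\le3^s+\eta\ \text{ on }\Delta,\qquad\ell_s(p)\le-3^d+\eta.$$

*Consequently, the supremum of the relative gap of $\ell_s$, over all dimensions and all nonconstant instances, is exactly $(3^{d-s}-1)/2$.*

*Proof.* Let $\Gamma=(ds)^d$ be the number of $s$-patterns. Choose an integer $m\ge2d\,3^d/\eta$, and put $N=dm$ and $\varepsilon=\eta/(2\Gamma3^d)$. Take the complex from Proposition 5.1 for each pattern, and apply Lemma 4.5 to their disjoint union. This gives a $(3^s,N)$-tame complex $X$, with a distribution $\mu$ and a random injection $\psi$.

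Let $g\in\mathcal C(\pi)$ be a form in the variables indexed by the vertices of $X$. Pull it back along $\psi$ to the complex for $\pi$, setting all other variables to zero. The result lies in $\mathcal C(\pi)$ and has values in $[0,g^{\max}]$. Proposition 5.1, averaged over $\psi$, gives $\mu(g)\ge-\varepsilon g^{\max}$. Each member of $\mathcal C_s$ is a sum of $\Gamma$ such forms, all nonnegative on $\Delta$. Thus

$$\mu(g)\ge-\Gamma\varepsilon\,g^{\max}\qquad(g\in\mathcal C_s).\tag{5.4}$$

Define

$$p_f=\begin{cases}(-1)^{d+1}\tau(f),&\text{if }f\text{ is a face of }X,\\0,&\text{otherwise.}\end{cases}$$

All entries lie in $[-3^d,3^d]$, and every chamber has entry $-3^d$. Suppose that $p-\lambda\in\mathcal C_s$ and $\lambda\ge-3^d$. Then $(p-\lambda)^{\max}\le2\cdot3^d$, and (5.4) gives $-3^d-\lambda\ge-\eta$. Hence $\ell_s(p)\le-3^d+\eta$.

To bound the values of $p$, we use the sampling argument of [11, 14]. Given $x\in\Delta$, let $\hat x^{(k)}$ be the empirical distribution of $m$ samples from $x^{(k)}$, with all samples independent. The vector $\hat x$ has at most $N$ nonzero coordinates, so tameness with $U=\emptyset$ gives $|p(\hat x)|\le3^s$.

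We have $\mathrm E\hat x_f\ge(1-1/m)^dx_f$ and $\sum_f\mathrm E\hat x_f=\sum_fx_f=1$. Therefore $\sum_f|\mathrm E\hat x_f-x_f|\le2d/m$, and

$$|p(x)|\le3^s+2d\,3^d/m\le3^s+\eta.$$

For $s<d$ and small $\eta$, the form $p$ is nonconstant and its relative gap is at least

$$\frac{3^d-3^s-2\eta}{2(3^s+\eta)}.$$

This tends to $(3^{d-s}-1)/2$ as $\eta\to0$. Proposition 2.4 gives the matching upper estimate and also settles the case $s=d$. □

The theorem has a dual form for completely positive cones. Their normalized *maximal tensor product* is the set $\mathfrak M$ of linear functionals $\omega$ on multi-quadratic forms with $\omega(1)=1$ and $\omega\ge0$ on $\mathcal C^\otimes$. Their normalized *minimal tensor product* $\mathfrak S$ consists of the integrals against probability measures on $\Delta$. The *entanglement robustness* of $\omega$ (see [1]) is the least $t\ge0$ with $\omega\in(1+t)\mathfrak S-t\mathfrak S$.

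**Corollary 5.3.** *The supremum of the entanglement robustness in the maximal tensor product of $d$ completely positive cones, over all matrix orders, is $(3^{d-1}-1)/2$.*

*Proof.* Since $1$ is interior to $\mathcal C^\otimes$, conic duality gives $\min_{\omega\in\mathfrak M}\omega(p)=\ell^\otimes(p)$. The minimum of $\omega(p)$ over the compact convex set $(1+t)\mathfrak S-t\mathfrak S$ is $p^{\min}-t(p^{\max}-p^{\min})$. By separation, this set contains $\mathfrak M$ exactly when all relative gaps of $\ell^\otimes$ are at most $t$. Now use $p_1^{\rm sl}\le\ell^\otimes\le\ell_1$, Proposition 2.4 and Theorem 5.2. □

## 6 Final Remarks

In the worst case, no choice or combination of the decompositions and flattenings in [13] improves on minimizing the slices of the tensor, even with exact StQP solvers. For bi-quadratic problems, the error can approach the whole range of the objective.

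The theorem concerns certificates of the same multi-degree as $p$. It does not apply to the hierarchy of [12], which raises the degree, or to the nonconvex multi-linear and bi-linear programs in Sections 4 and 5 of [13].

The dimensions in Theorem 5.2 are very large, and we have not estimated them. Theorem 3.2 gives a polynomial rate only for $d=2$ and $\ell^\otimes$. We do not know whether such a rate holds for $\ell_s$ with every fixed $d$ and $s$.
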